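\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\Avg}{\mathcal E^{\mathrm{avg}}}

\title{The rank of Data Shapley under test accuracy:\\ tight bounds with and without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel implementations of Data Shapley use test accuracy as the utility and are accelerated by low-rank features. The existing guarantee for such features, however, covers only squared error. We determine, up to logarithmic factors, the worst-case number of features needed to preserve the accuracy-based Shapley values of a kernel ridge classifier. The error is the $\ell_1$ distance between Shapley vectors, integrated over the decision threshold, and no margin or distributional assumption is made. With $n$ training samples, $d$ degrees of freedom and error $\varepsilon$, the optimal rank is $\widetilde\Theta(d\sqrt n/\varepsilon)$ for features built without the labels. This class includes eigendecomposition, all label-independent Nystr\"om schemes and random features. For features that may use the labels, the optimal rank is $\widetilde\Theta(d^2/\varepsilon^2)$. It is attained by a sketch that keeps the leading eigenvectors and $\lceil\log_2 n\rceil$ Krylov directions exact. For bounded $d$ and fixed $\varepsilon$, the labels thus reduce the rank from $\sqrt n$ to polylogarithmic. Both lower bounds hold for arbitrary feature maps in their class.
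\end{abstract}

\section{Introduction}

Data Shapley \citep{ghorbani,jia} divides the performance of a model among its training samples by retraining on many coalitions. FreeShap \citep{freeshap} makes this feasible for pretrained networks by replacing fine-tuning with kernel ridge regression. LRFShap \citep{shin} goes further and replaces the kernel by low-dimensional features, which are computed once and shared by all coalitions. The cost of a coalition is then governed by the number of features, or rank.

\citet{shin} proved that the spectral error of a kernel approximation controls the Shapley error. Their bound assumes a squared-error utility, an exact test--train block and a ridge proportional to the coalition size. Their implementation uses test accuracy, approximates both blocks and fixes the ridge. They leave this setting open and identify accuracy as an obstacle: it is discontinuous, and their conditional argument requires a margin bound on every coalition. They also leave open how the rank should be chosen. This leads to our question:
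\begin{center}
\emph{How many features are needed to preserve the Data Shapley values\\ of a kernel classifier that is scored by its accuracy?}
\end{center}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Quantity to preserve & Features & Necessary rank & Sufficient rank\\
\midrule
Prediction risk \citep{bach} & label-free & & $\widetilde O(d)$\\
Accuracy-based Shapley values & label-free & $\Omega(d\sqrt n/\varepsilon)$ & $\widetilde O(d\sqrt n/\varepsilon)$\\
Accuracy-based Shapley values & label-aware & $\widetilde\Omega(d^2/\varepsilon^2)$ & $\widetilde O(d^2/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Rank for prediction and for valuation.} The first row concerns in-sample risk up to a constant factor. The other rows are Theorem~\ref{thm:main}. Tildes hide logarithmic factors.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} gives the answer, which depends on whether the features may use the labels. The reason is a matter of scale. The score of a random coalition $S$ fluctuates by about $|S|^{-1/2}$, and accuracy-based Shapley values record how these fluctuations cross the decision threshold. An approximation must therefore locate the scores more precisely than their sampling noise. Label-free features have to do this for every label vector, which forces a rank of order $\sqrt n$. For one given label vector, the coalition models fluctuate around a single regularization path. Outside the leading eigenspace, this path lies essentially in $O(\log n)$ dimensions. We keep these dimensions exact and sketch only the fluctuations.

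We make three contributions.
\begin{itemize}
\item We give \emph{anchored features} of rank $\widetilde O(d^2/\varepsilon^2)$ for the accuracy utility, with a fixed ridge and both kernel blocks approximated.
\item We show that this rank is optimal up to logarithmic factors among all feature maps, including maps that do not approximate the kernel in any norm.
\item We show that the optimal label-free rank is $\widetilde\Theta(d\sqrt n/\varepsilon)$. Hence neither eigendecomposition nor Nystr\"om approximation can approach the label-aware rank.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
The training and test index sets are $N$ and $T$, with $n=|N|\ge3$ and $m=|T|$. Labels are $y_j\in\{\pm1\}$, and $Y_S=(y_i)_{i\in S}$. The kernel matrix $K$ on $N\cup T$ is positive semidefinite, $\kappa^2=\max_jK_{jj}$, and $\gamma>0$ is the ridge. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

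\paragraph{Kernel classifiers and features.}
The score of a coalition $S\subseteq N$ at $t\in T$ is
\[
f_S(t)=K_{tS}(K_{SS}+\gamma I)^{-1}Y_S,\qquad f_\emptyset(t)=0 .
\]
A \emph{feature map of rank $q$} is any family $\Phi=(\Phi_j)_{j\in N\cup T}$ of vectors in $\R^q$. Its scores $f^\Phi_S(t)$ are obtained by replacing every $K_{ij}$ by $\Phi_i^\top\Phi_j$. They can be computed from a $q\times q$ system. A construction of $\Phi$, possibly randomized, is \emph{label-free} if it depends on neither training nor test labels. A \emph{label-aware} construction may depend on all the data.

\paragraph{Accuracy-based Data Shapley.}
For a game $W:2^N\to\R$, the Shapley value is
$\phi_i(W)=\E_\pi[W(P_i^\pi\cup\{i\})-W(P_i^\pi)]$,
where $P_i^\pi$ is the set of predecessors of $i$ in a uniform permutation. At threshold $b$, the classifier predicts $+1$ if its score exceeds $b$ and $-1$ otherwise. Its correctness on $t$ is the game
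\[
U_{t,b}(S)=y_t\,\one[f_S(t)>b]+\tfrac12(1-y_t),
\]
and test accuracy is $m^{-1}\sum_tU_{t,b}$. Define $U^\Phi_{t,b}$ from $f^\Phi$ in the same way, and put
$D_{t,b}=\phi(U_{t,b})-\phi(U_{t,b}^\Phi)\in\R^n$.
Any other common convention for the empty coalition gives the same $D_{t,b}$. Our errors are
\begin{equation}\label{eq:err}
\Err_b(\Phi)=\frac1m\sum_{t\in T}\|D_{t,b}\|_1,\qquad
\Err(\Phi)=\int_{-1}^1\Err_b(\Phi)\,db,\qquad
\Avg(\Phi)=\int_{-1}^1\Big\|\frac1m\sum_{t\in T}D_{t,b}\Big\|_1db .
\end{equation}
Thus $\Err$ measures the attributions of individual test predictions, and $\Avg\le\Err$ measures the values for overall test accuracy. An $\ell_1$ error $\varepsilon$ is a mean error $\varepsilon/n$ per sample. This is the natural scale, since the $n$ values sum to a difference of two accuracies.

\paragraph{Degrees of freedom.}
Put $H=K_{NN}$ and $\psi_j=(H^\dagger)^{1/2}K_{Nj}\in\R^n$. Then $\psi_i^\top\psi_j=K_{ij}$ for $i\in N$ and $j\in N\cup T$. Also $\|\psi_j\|\le\kappa$ and $\sum_{i\in N}\psi_i\psi_i^\top=H$. In particular, the $\psi_j$ are label-free features of rank $n$ with zero error. For $d\ge1$, we call the data an \emph{$(n,d)$-instance} if
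\begin{equation}\label{eq:dof}
n\,\psi_j^\top(H+\gamma I)^{-1}\psi_j\le d\quad\text{for all }j\in N\cup T,
\qquad\text{and}\qquad \gamma\ge\kappa^2/n .
\end{equation}
The first condition bounds the maximal marginal degrees of freedom of \citet{bach}, with the test points included. It implies $\operatorname{tr}H(H+\gamma I)^{-1}\le d$. The second condition is mild: a fixed ridge and a bounded kernel satisfy it for all large $n$.

\section{Optimal Low-Rank Approximation for Accuracy-Based Data Shapley}

\subsection{Rank--Label--Shapley Analysis}

Let $q_{\rm aware}(n,d,\varepsilon)$ be the least rank at which some label-aware construction has $\E\,\Err(\Phi)\le\varepsilon$ on every $(n,d)$-instance. Define $q_{\rm free}(n,d,\varepsilon)$ likewise for label-free constructions.

\begin{theorem}[The rank of Data Shapley]\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that, for $d\ge4$, $0<\varepsilon\le\varepsilon_0$ and every $n\ge(d/\varepsilon)^2$ divisible by $4$,
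\[
\boxed{
\begin{aligned}
\frac{c\,d^2}{\varepsilon^2\log n}\;&\le\; q_{\rm aware}(n,d,\varepsilon)\;\le\;\frac{C\,d^2\log^5n}{\varepsilon^2},\\[1mm]
\frac{c\,d\sqrt n}{\varepsilon}\;&\le\; q_{\rm free}(n,d,\varepsilon)\;\le\;\frac{C\,d\sqrt n\,\log^{5/2}n}{\varepsilon}.
\end{aligned}}
\]
The upper bounds hold for all $n\ge3$, $d\ge1$ and $0<\varepsilon\le1$.
\end{theorem}

The condition $n\ge(d/\varepsilon)^2$ describes exactly the range in which the two rates are at most the trivial rank $n$. The label-free rate is the geometric mean of $n$ and the label-aware rate.

All four bounds use one inequality about arbitrary games. Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$, and include each sample in $S$ independently with probability $p$. Let $\nu$ be the law of $S$.

\begin{proposition}[Agreement on random coalitions controls Shapley values]\label{prop:transfer}
Every game $W$ satisfies $\|\phi(W)\|_1\le8\sqrt n\,(\E_\nu W^2)^{1/2}$. If $|W|\le1$, then also
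\[
\boxed{\|\phi(W)\|_1\le23\sqrt{n\log n}\;\E_\nu|W|+8n^{-3}.}
\]
\end{proposition}

For a difference of two correctness games, $\E_\nu|W|$ is the probability that the two classifiers disagree. The bound is linear in this probability, so rare coalitions with small margins do little harm.

The next two propositions give the lower bounds. They also apply to the weaker error $\Avg$, in which errors from different test points may cancel. In both, $d,\varepsilon,n$ are as in Theorem~\ref{thm:main}.

\begin{proposition}[Quadratic barrier for all features]\label{prop:aware}
There is an $(n,d)$-instance on which every feature map with $\Err(\Phi)\le\varepsilon$ has rank
\[
\boxed{q\ge \frac{c\,d^2}{\varepsilon^2\log n}.}
\]
If $n\ge(d/\varepsilon)^8$, the same holds with $\Avg$ in place of $\Err$.
\end{proposition}

\begin{proposition}[Square-root barrier for label-free features]\label{prop:free}
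There are a kernel and a ridge satisfying \eqref{eq:dof} such that every label-free construction with $\E\,\Err(\Phi)\le\varepsilon$ for all labelings has rank
\[
\boxed{q\ge \frac{c\,d\sqrt n}{\varepsilon}.}
\]
With $\Avg$ in place of $\Err$, the same holds with the bound $q\ge c\sqrt n/\varepsilon$.
\end{proposition}

\begin{corollary}[Kernel and prediction errors can vanish while the Shapley error persists]\label{cor:kps}
For all large $n$ divisible by $4$, there is an $(n,4)$-instance with $\gamma=1$ whose rank-two eigen features $\Phi$, with training Gram matrix $L$, satisfy
\[
\|K_{NN}-L\|\le \frac C{\sqrt n},\qquad
\max_{S\subseteq N,\;t\in T}|f_S(t)-f^\Phi_S(t)|\le \frac C{\sqrt n},\qquad
\Avg(\Phi)\ge c .
\]
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Anchored Features}

For $0<\theta\le1/2$, let $V_\theta$ be the span of the eigenvectors of $H$ with eigenvalue greater than $\theta\gamma$. Each such eigenvalue contributes at least $2\theta/3$ to $\operatorname{tr}H(H+\gamma I)^{-1}$. Hence $\dim V_\theta\le3d/(2\theta)$. Algorithm~\ref{alg} keeps a subspace $V$ exact and sketches its orthogonal complement.

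\begin{algorithm}[ht]
\caption{Anchored features and their label-free variant}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K_{NN}$, $K_{TN}$, ridge $\gamma$, sketch size $r$; training labels for the anchored variant
\STATE Compute the vectors $\psi_j$ from an eigendecomposition of $H=K_{NN}$
\STATE \emph{Anchored:} set $g=\sum_{i\in N}y_i\psi_i$, $J=\lceil\log_2n\rceil$ and $V=V_{1/2}+\operatorname{span}\{g,Hg,\dots,H^{J-1}g\}$
\STATE \emph{Label-free:} set instead $V=V_{d/r}$
\STATE Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$
\STATE Draw $G\in\R^{r\times n}$ with independent $\mathcal N(0,1/r)$ entries
\RETURN $\Phi_j=(P\psi_j,\;GQ\psi_j)\in V\oplus\R^r$ for every $j\in N\cup T$
\end{algorithmic}
\end{algorithm}

These features can be passed unchanged to the coalition solver of LRFShap. The labels serve only to compress the computation, and the target remains the game of the original kernel.

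To state a guarantee at a single prescribed threshold as well, define the \emph{average margin constant}
\[
M_b=\max_{1\le k\le n}\ \sup_{a>0}\ a^{-1}\,\Pp\big(|f_S(t)-b|\le a\big)\in[0,\infty],
\]
where $S$ is uniform among coalitions of size $k$ and $t$ is uniform in $T$.

\begin{proposition}[Accuracy-based stability]\label{prop:upper}
There is an absolute constant $C_0$ with the following property. On every $(n,d)$-instance and for $C_0d^2\log^3n\le r\le n$, both variants of Algorithm~\ref{alg} have rank at most $3r$, and
\[
\boxed{
\E\,\Err(\Phi)\le\frac{C\,d\log^{5/2}n}{\sqrt r}\quad\text{(anchored)},
\qquad
\E\,\Err(\Phi)\le\frac{C\,d\sqrt n\log^{5/2}n}{r}\quad\text{(label-free)}.}
\]
For every fixed $b$, the error $\E\,\Err_b(\Phi)$ obeys the same bounds multiplied by $1+M_b$.
\end{proposition}

\section{Consequences and Q\&A}

\noindent\underline{\textbf{Q. Is the best kernel approximation also the best for valuation?}}

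\smallskip\noindent\textbf{A. Not for accuracy.}
Eigen truncation minimizes the spectral error, which is the quantity in the squared-error bound of \citet[Proposition~3.2]{shin}. It is also label-free. For bounded $d$ and a small fixed $\varepsilon$, it therefore needs rank $\Omega(\sqrt n)$ on instances where anchored features need $O(\log^5n)$. The proof of Proposition~\ref{prop:free} uses only that the scores are linear in the test features. Changing the ridge or the training loss of the surrogate cannot remove the barrier.

\medskip\noindent\underline{\textbf{Q. Does integrating over the threshold replace accuracy by a smooth utility?}}

\smallskip\noindent\textbf{A. No. The norm in \eqref{eq:err} is inside the integral.}
If $\Err(\Phi)\le\varepsilon\delta$, then the Shapley values of the exact zero--one utility have error at most $\varepsilon$ for all thresholds in $[-1,1]$ outside a set of length $\delta$. For a prescribed threshold such as $b=0$, Proposition~\ref{prop:upper} needs only an average margin bound. The constant $M_0$ is at most the uniform constant over all coalitions considered by \citet[Appendix~E.1]{shin}.

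\medskip\noindent\underline{\textbf{Q. Do the upper bounds cover multiclass classification?}}

\smallskip\noindent\textbf{A. Yes, with $J$ anchor directions per class.}
Suppose there are at most $n$ classes with one-hot labels. Let the prediction be $\arg\max_h(f_S^h(t)-b_h)$, with a fixed tie-breaking rule and independent offsets $b_h$ uniform on $[-1,1]$. The score bound \eqref{eq:score} below uses only $|y_i|\le1$. It therefore holds for all classes at once, except with probability $Cn^{-2}$. Correctness can change only if the absolute margin of the true class is at most twice the largest score error. Given the other offsets, this margin has density at most $1/2$. The end of the proof of Proposition~\ref{prop:upper} then gives the same bounds for the error averaged over the offsets.

\section{Conclusion}

We determined, up to logarithmic factors, the worst-case rank needed for accuracy-based Data Shapley in kernel ridge classification. Valuation needs the square of the degrees of freedom that suffice for prediction. This rank is attainable only by using the labels, and $\lceil\log_2 n\rceil$ label-dependent directions are enough.

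\paragraph{Limitations and future work.}
Our guarantees bound the $\ell_1$ error and so allow a small fraction of the samples to have larger errors. The margin-free guarantee concerns most thresholds, while a prescribed threshold requires $M_b<\infty$. The bounds compare exact Shapley values, so Monte Carlo and truncation errors are additional. We have not optimized constants or logarithms, and we report no experiments. It remains open whether $d$ can be replaced by an average of the leverages in \eqref{eq:dof}, and how the label-free rank for $\Avg$ depends on $d$.

\appendix

\section{Related work}

\paragraph{Stability of Data Shapley.}
The closest work is \citet{shin}, from which we take the shared-feature model and the question. \citet{tamine} and \citet{liu} describe Shapley values asymptotically for smooth utilities. The path $w_p$ in our proof is the empirical version of the path along which \citet{liu} integrate influence functions. \citet{banzhaf} study how rankings respond to perturbations of the utility. These works do not bound the rank needed for accuracy.

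Writing Shapley values as correlations is standard; see \citet{de}. Our truncation argument is the one behind the level-one inequality \citep{odonnell}. Size weights proportional to $(k(n-k))^{-1/2}$ were used for estimation by \citet{liyu}.

\paragraph{Low-rank approximation and sketching.}
Guarantees for prediction appear in \citet{cortes}, \citet{bach} and \citet{alaoui}. For regularized influence functions at one model, \citet{hu} show that a sketch size linear in the effective dimension suffices, with a lower bound for Gaussian sketches. Their error is relative to the norms of the two gradients, and their target involves neither retraining nor thresholding.

Sketching only the deviation from a reference solution is the idea behind iterative dual random projection \citep{zhang} and the iterative Hessian sketch \citep{pilanci}. It is also classical that one Krylov space serves all ridge parameters \citep{frommer}. Anchored features combine these two ideas so that one sketch serves coalitions of every size. Proposition~\ref{prop:aware} adapts the sign-pattern counting method of \citet{alon}, after a sampling step that reduces the $2^n$ coalitions to polynomially many.

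\section{Proofs}\label{app:proofs}

We use the following published results.
\begin{enumerate}
\item[(F1)] \citep{hoeffding} A sum of $k$ variables, each in an interval of length $R$, deviates from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/(kR^2)}$. This holds for independent variables and for sampling without replacement.
\item[(F2)] \citep[Theorem~1.6]{tropp} Let $X_i$ be independent centered $n_1\times n_2$ matrices with $\|X_i\|\le R$, $\|\sum\E X_iX_i^\top\|\le v$ and $\|\sum\E X_i^\top X_i\|\le v$. Then $\|\sum X_i\|\le\sqrt{2v\ell}+2R\ell/3$, except with probability $(n_1+n_2)e^{-\ell}$.
\item[(F3)] \citep{kl} Let $G$ be as in Algorithm~\ref{alg}. Let $B$ be a fixed matrix with $n$ rows, $\|B\|\le2$ and $\|B\|_F^2\le s$. If $\ell\ge1$ and $r\ge s+\ell$, then $\|B^\top(G^\top G-I)B\|\le C\sqrt{(s+\ell)/r}$, except with probability $e^{-\ell}$.
\item[(F4)] \citep[Theorem~4.4.5]{vershynin} A matrix of independent uniform signs with at most $n$ rows and at most $n$ columns has norm at most $C\sqrt n$ with probability at least $0.9$.
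\item[(F5)] (Warren's bound, in the form of \citealp{goldberg}) A list of $s$ polynomials of degree at most $k$ in $v\le s$ real variables has at most $(8eks/v)^v$ sign patterns in $\{-,0,+\}^s$.
\item[(F6)] (\citealp{wenocur}, with Sauer's lemma) For fixed $\Phi_t\in\R^q$ and $b_t\in\R$, and $1\le q\le m$, the vector $(\one[\Phi_t^\top w>b_t])_{t\le m}$ takes at most $(em/q)^q$ values as $w$ ranges over $\R^q$.
\end{enumerate}

Under $\nu$, the coalition is uniform given its size. A beta integral gives
\[
\nu_k:=\nu(|S|=k)=c_kc_{n-k},\qquad c_k=4^{-k}\binom{2k}k .
\]
Here $c_k\le(k+1)^{-1/2}$ for $k\ge0$, and $c_k\ge1/(2\sqrt k)$ for $k\ge1$. For $A\subseteq N$, the set $S\cap A$ has the same kind of law on $A$. Consequently,
\begin{equation}\label{eq:nu}
\nu(S\cap A=\emptyset)\le|A|^{-1/2},\qquad
\sum_{k=1}^n\frac{\nu_k}{\sqrt k}\le\sum_{k=1}^n\frac1{k\sqrt{n-k+1}}\le\frac{C\log n}{\sqrt n}.
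\end{equation}
Symbols introduced within a subsection are local to it.

\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
Let $\E_k$ denote expectation over uniform coalitions of size $k$. Grouping marginal contributions by size gives
\begin{align*}
\phi_i(W)&=\frac1n\sum_{k=1}^n\E_k[W\mid i\in S]-\frac1n\sum_{k=0}^{n-1}\E_k[W\mid i\notin S]\\
&=\frac{W(N)-W(\emptyset)}n+\sum_{k=1}^{n-1}\frac n{k(n-k)}\,\E_k\Big[W(S)\Big(\one[i\in S]-\frac kn\Big)\Big].
\end{align*}
Choose signs $s_i$ with $\|\phi(W)\|_1=\sum_is_i\phi_i(W)$, and let $\bar s$ be their mean. Put $k_*=\min(k,n-k)$ and $Z=\sum_{i\in S}(s_i-\bar s)=-\sum_{i\notin S}(s_i-\bar s)$. Then
\begin{equation}\label{eq:dual}
\|\phi(W)\|_1\le|W(N)|+|W(\emptyset)|+\sum_{k=1}^{n-1}\frac2{k_*}\,\E_k|WZ| .
\end{equation}
We have $k_*^{-1/2}\le4\sqrt n\,\nu_k$ for $0<k<n$, and $1\le2\sqrt n\,\nu_0=2\sqrt n\,\nu_n$.

The variable $\pm Z$ is a centered sum of $k_*$ signs drawn without replacement. Thus $\E_kZ^2\le k_*$. By Cauchy--Schwarz, the right side of \eqref{eq:dual} is at most $8\sqrt n\sum_{k=0}^n\nu_k(\E_kW^2)^{1/2}$. Jensen's inequality gives the first claim.

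Also $|Z|\le2k_*$, and (F1) gives $|Z|\le\sqrt{8k_*\log n}$ except with probability $2n^{-4}$. If $|W|\le1$, the $k$th summand in \eqref{eq:dual} is therefore at most
\[
\frac{4\sqrt{2\log n}}{\sqrt{k_*}}\,\E_k|W|+8n^{-4}\le23\sqrt{n\log n}\;\nu_k\E_k|W|+8n^{-4}.
\]
Summing over $k$ and adding the two endpoint terms proves the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Put $\ell=4\log n$. By taking $C_0$ large, we may assume that $d^2\ell^3\le n$, that $d/r\le1/2$, and that $r/(d+\ell)^2$ exceeds any required absolute constant. The anchored rank is at most $3d+J+r\le3r$. The label-free rank is at most $3r/2+r\le3r$.

Let $\Psi_S$ have rows $\psi_i^\top$ for $i\in S$. For nonempty $S$ and $t\in T$, set
\[
A=K_{SS}+\gamma I,\qquad M_S=\Psi_S^\top\Psi_S+\gamma I,\qquad \alpha=A^{-1}Y_S,\qquad\beta=A^{-1}\Psi_S\psi_t,
\]
\[
w=\Psi_S^\top\alpha=M_S^{-1}\Psi_S^\top Y_S,\qquad
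u=\psi_t-\Psi_S^\top\beta=\gamma M_S^{-1}\psi_t .
\]
Thus $f_S(t)=\psi_t^\top w$. The first lemma shows that the score error is controlled by the sketched parts of $u$ and $w$ alone.

\begin{lemma}[Sketching error]\label{lem:sketch}
For fixed $S$ and $t$, with probability at least $1-2n^{-4}$ over $G$,
\[
|f_S^\Phi(t)-f_S(t)|\le C\sqrt{\ell/r}\;\|Qu\|\,\|Qw\| .
\]
\end{lemma}

\begin{proof}
Let $E=Q(G^\top G-I)Q$, so that $\Phi_i^\top\Phi_j=\psi_i^\top(I+E)\psi_j$. Put $\widetilde A=A+\Psi_SE\Psi_S^\top$. Then
\[
Y_S=\widetilde A\alpha-\Psi_SEw,\qquad \Psi_S(I+E)\psi_t=\widetilde A\beta+\Psi_SEu .
\]
Substituting these into $f^\Phi_S(t)=\psi_t^\top(I+E)\Psi_S^\top\widetilde A^{-1}Y_S$ gives
\begin{align}
f_S^\Phi(t)-f_S(t)&=\psi_t^\top Ew-(\widetilde A\beta+\Psi_SEu)^\top\widetilde A^{-1}\Psi_SEw\notag\\
&=u^\top Ew-(\Psi_SEu)^\top\widetilde A^{-1}\Psi_SEw.\label{eq:identity}
\end{align}
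This vanishes if $Qu=0$ or $Qw=0$. Otherwise, let $\hat u,\hat w$ be the unit vectors along $Qu,Qw$. Applying (F3) to $[\hat u,\hat w]$ gives $|u^\top Ew|\le C\sqrt{\ell/r}\,\|Qu\|\|Qw\|$.

The matrix $B_0=Q\Psi_S^\top A^{-1/2}$ has norm at most $1$. By eigenvalue interlacing,
\[
\|B_0\|_F^2\le\operatorname{tr}K_{SS}A^{-1}\le\operatorname{tr}H(H+\gamma I)^{-1}\le d .
\]
Apply (F3) to $[B_0,\hat u,\hat w]$, and write $\eta=C\sqrt{(d+\ell)/r}\le1/2$ for the resulting bound. Its blocks give
\[
\widetilde A\succeq A/2,\qquad\|A^{-1/2}\Psi_SEu\|\le\eta\|Qu\|,\qquad\|A^{-1/2}\Psi_SEw\|\le\eta\|Qw\| .
\]
The last term of \eqref{eq:identity} is thus at most $2\eta^2\|Qu\|\|Qw\|$ in absolute value. Finally $\eta^2\le C/\sqrt r$, because $r\ge(d+\ell)^2$.
\end{proof}

\begin{lemma}[Geometry of random coalitions]\label{lem:geom}
Fix $t\in T$ and $p\in(0,1)$, and let $S$ contain each sample independently with probability $p$. Except with probability $Cn^{-3}$, either $S$ is empty or
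\[
\sqrt{|S|}\;\|Qu\|\,\|Qw\|\le
\begin{cases}
Cd\sqrt\ell&\text{(anchored)},\\
Cd\,(\sqrt\ell+\sqrt{n/r})&\text{(label-free)}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $k=np$ and $\delta_i=\one[i\in S]$. The vectors $z_j=(H+\gamma I)^{-1/2}\psi_j$ satisfy $\|z_j\|^2\le d/n$ and $\sum_{i\in N}z_iz_i^\top\preceq I$. Apply (F2) to $\sum(\delta_i-p)$ with $R=1$ and $v=k$. Apply it also to $\sum(\delta_i-p)z_iz_i^\top$ with $R=d/n$ and $v=pd/n$. Except with probability $Cn^{-3}$, we obtain
\begin{equation}\label{eq:good}
|S|\le\tfrac32k+2\ell,\qquad
\pm(\Psi_S^\top\Psi_S-pH)\preceq\Big(\frac p2+\frac{2d\ell}n\Big)(H+\gamma I).
\end{equation}
We work on this event. Since $\|\alpha\|\le\sqrt{|S|}/\gamma$, we always have
\begin{equation}\label{eq:crude}
\|Qw\|\le\|\Psi_SQ\|\sqrt{|S|}/\gamma .
\end{equation}

\paragraph{Case 1: $k<8d\ell$.}
Here $|S|\le14d\ell$. In both variants $V\supseteq V_{1/2}$, so $\|Q(H+\gamma I)Q\|\le3\gamma/2$. By \eqref{eq:dof} and \eqref{eq:good},
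\[
\|Q\psi_t\|^2\le\frac{3\gamma d}{2n},\qquad\|\Psi_SQ\|^2\le\frac{21\gamma d\ell}n .
\]
Since $\|A^{-1}\Psi_S\|\le1/(2\sqrt\gamma)$, we have $\|\beta\|\le\kappa/(2\sqrt\gamma)\le\sqrt n/2$. Therefore
$\|Qu\|\le\|Q\psi_t\|+\|\Psi_SQ\|\|\beta\|\le C\sqrt{\gamma d\ell}$.
Together with \eqref{eq:crude}, this gives
\[
\sqrt{|S|}\,\|Qu\|\|Qw\|\le\frac{Cd\ell\,|S|}{\sqrt n}\le\frac{Cd^2\ell^2}{\sqrt n}\le Cd\sqrt\ell .
\]

\paragraph{Case 2: $k\ge8d\ell$.}
Put $\overline M=pH+\gamma I$. By \eqref{eq:good}, $|S|\le2k$ and $M_S\succeq\overline M/4$. Since $\overline M\succeq p(H+\gamma I)$, we have $\psi_j^\top\overline M^{-1}\psi_j\le d/k$ for every $j$. In particular,
\begin{equation}\label{eq:u}
\|u\|^2\le\gamma\,\psi_t^\top M_S^{-1}\psi_t\le4\gamma d/k .
\end{equation}
In the label-free variant, $\|\Psi_SQ\|^2\le\|QHQ\|\le\gamma d/r$. Then \eqref{eq:crude} and \eqref{eq:u} give $\|Qu\|\|Qw\|\le3d/\sqrt r$. The claim follows from $|S|\le n$.

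For the anchored variant, we compare $w$ with the path point $w_p=p\overline M^{-1}g$. This point minimizes $p\|Y_N-\Psi_Nv\|^2+\gamma\|v\|^2$ over $v$. Its residual $e=Y_N-\Psi_Nw_p$ satisfies $\gamma w_p=p\Psi_N^\top e$, and comparison with $v=0$ gives $\|e\|^2\le n$. Moreover,
\[
w_p^\top\overline Mw_p=p^2\,Y_N^\top\Psi_N\overline M^{-1}\Psi_N^\top Y_N\le k .
\]
By Cauchy--Schwarz, $|\psi_i^\top w_p|\le\sqrt d$, and hence $|e_i|\le2\sqrt d$. The normal equations give
\[
M_S(w-w_p)=\sum_{i\in S}e_i\psi_i-\gamma w_p=\sum_{i\in N}(\delta_i-p)\,e_i\psi_i=:\xi .
\]
Apply (F2) to $\overline M^{-1/2}\xi$. Each summand has norm at most $2d/\sqrt k$, and the total variance is at most $p\|e\|^2d/k\le d$. Since $k\ge8d\ell$, we get $\|\overline M^{-1/2}\xi\|\le2\sqrt{d\ell}$ except with probability $2n^{-3}$. In that case,
\begin{equation}\label{eq:fluct}
\gamma\|w-w_p\|^2\le\xi^\top M_S^{-1}\xi\le16\,d\ell .
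\end{equation}

It remains to show that the anchors capture $w_p$. Let $Q_0$ be the orthogonal projection onto $V_{1/2}^\perp$, which commutes with $H$. Put $Z=-pHQ_0/\gamma$. Then $\|Z\|\le1/2$ and $Q_0w_p=(p/\gamma)(I-Z)^{-1}Q_0g$. It follows that
\[
(I-Z^J)\,Q_0w_p=\frac p\gamma\sum_{j=0}^{J-1}Z^jQ_0g\in V .
\]
Since $(I-Q_0)w_p\in V$ as well, $\gamma\|Qw_p\|^2\le4^{-J}\gamma\|w_p\|^2\le k/n^2\le1$. With \eqref{eq:fluct}, this gives $\|Qw\|\le5\sqrt{d\ell/\gamma}$. Combining this with \eqref{eq:u} and $|S|\le2k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Draw $S\sim\nu$ independently of $G$. Apply Lemma~\ref{lem:geom} conditionally on $p$, and Lemma~\ref{lem:sketch} conditionally on $S$. For every $t$,
\begin{equation}\label{eq:score}
\Pp\Big(\sqrt{|S|}\;|f_S^\Phi(t)-f_S(t)|>\zeta\Big)\le Cn^{-3},\qquad
\zeta=\begin{cases}Cd\ell/\sqrt r&\text{(anchored)},\\ Cd\ell\sqrt n/r&\text{(label-free)}.\end{cases}
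\end{equation}
The second line uses $r\le n$. The two classifiers agree on the empty coalition. On any other coalition, they can disagree only if $|f_S(t)-b|\le|f^\Phi_S(t)-f_S(t)|$. Proposition~\ref{prop:transfer}, applied to $U_{t,b}-U_{t,b}^\Phi$, therefore gives
\[
\E\,\Err_b(\Phi)\le23\sqrt{n\log n}\,\sum_{k=1}^n\nu_k\,\Pp\Big(|f_S(t)-b|\le\frac\zeta{\sqrt k}\ \Big|\ |S|=k\Big)+Cn^{-2},
\]
where $t$ is now uniform in $T$. The $k$th probability is at most $M_b\zeta/\sqrt k$. Without any assumption, its integral over $b$ is at most $2\zeta/\sqrt k$. By \eqref{eq:nu} and $\zeta\ge n^{-1/2}$,
\[
\E\,\Err(\Phi)\le C\zeta\log^{3/2}n,\qquad \E\,\Err_b(\Phi)\le C(1+M_b)\,\zeta\log^{3/2}n.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:aware}}

We encode a sign matrix in the kernel and show that the Shapley values reveal most of its entries. We then show that low-rank features cannot describe that many matrices.

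\begin{proof}
\textbf{The instances.}
Set $\gamma=1$ and
\[
d_0=d/2,\qquad m=\lfloor(d_0/(100\varepsilon))^2\rfloor,\qquad a=d_0/\sqrt m .
\]
For small $\varepsilon_0$, we have $100\varepsilon\le a\le200\varepsilon\le1/2$ and $a^{-2}\le m\le(d/\varepsilon)^2\le n$. Split $N=A\sqcup B$ into equal halves, and let $T=\{1,\dots,m\}$. Put $\mu_t=1/4+t/(2m)$. For a sign matrix $\sigma\in\{\pm1\}^{B\times T}$ with rows $\sigma_i$, let $K$ be the Gram matrix of the following vectors in $\R\oplus\R^m$:
\[
(\sqrt n,\,0)\quad(i\in A),\qquad
\Big(0,\sqrt{\tfrac{d_0}{nm}}\,\sigma_i\Big)\quad(i\in B),\qquad
\Big(\sqrt n\,\mu_t,\sqrt{\tfrac{d_0}n}\,e_t\Big)\quad(t\in T).
\]
Here $e_t$ is the $t$th coordinate vector. All labels are $+1$. We have $\kappa^2\le n$, and the left side of the first condition in \eqref{eq:dof} is at most $2+d_0\le d$. So these are $(n,d)$-instances.

The two training blocks are orthogonal. Hence $f_S(t)=\mu_th_S+g_S(t)$, where
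\[
h_S=\frac{n|S\cap A|}{1+n|S\cap A|},\qquad
g_S=\Big(I+\frac{d_0}{nm}\sum_{i\in S\cap B}\sigma_i\sigma_i^\top\Big)^{-1}z_S,\qquad
z_S=\frac an\sum_{i\in S\cap B}\sigma_i .
\]
We have $\|g_S\|\le\|z_S\|$. Since $|K_{ti}|=a/n$ for $i\in B$, the kernel form of the score also gives $|g_S(t)|\le a/2$. On the event $\mathcal G=\{\|\sigma\|\le C\sqrt n\}$ of (F4),
\begin{equation}\label{eq:lin}
\|g_S-z_S\|\le C(d_0/m)\|z_S\|\le Ca^2\|z_S\|\qquad\text{for all }S.
\end{equation}

\textbf{Reading off the signs.}
For $j\in T$, let $I_j$ be the closed interval of radius $1/(4m)$ about $\mu_j$. These intervals have disjoint interiors and lie in $(1/4,1]$. Define the games
\[
X_j=\int_{-1}^1U_{j,b}\,db\quad\text{(for $\Err$)},\qquad
X_j=\int_{I_j}\sum_{t\in T}U_{t,b}\,db\quad\text{(for $\Avg$)}.
\]
Define $X_j^\Phi$ in the same way. In either case, an error of at most $\varepsilon$ implies
\begin{equation}\label{eq:read}
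\sum_j\|\phi(X_j)-\phi(X_j^\Phi)\|_1\le m\varepsilon\le am/100 .
\end{equation}
Put $R_j(S)=X_j(S)-X_j(S\cap A)-z_S(j)$ and $R=(R_j)_{j\in T}$. Each $i\in B$ is a null player of $S\mapsto X_j(S\cap A)$, and $z_S(j)$ is additive. Thus
\begin{equation}\label{eq:decode}
\phi_i(X_j)=a\sigma_{ij}/n+\phi_i(R_j)\qquad(i\in B).
\end{equation}

We bound $R$ on $\mathcal G$. For $\Err$, we have $X_j(S)=1+f_S(j)$, so $R(S)=g_S-z_S$. For $\Avg$, we have $n\ge m^4$, and there are three cases.
\begin{itemize}
\item If $S\cap A=\emptyset$, all scores lie below every $I_j$. Then $R(S)=-z_S$.
\item If $S\cap A\ne\emptyset$ and $\|z_S\|\le1/(8m)$, then $1-h_S\le1/n\le1/(8m)$. So $f_S(t)$ and $f_{S\cap A}(t)$ both lie in $I_t$ for every $t$, and $R(S)=g_S-z_S$.
\item In the remaining case, $\sum_j|X_j(S)-X_j(S\cap A)|\le\|g_S\|_1$ by disjointness. Hence $\|R(S)\|\le2\sqrt m\,\|z_S\|\le16m^{3/2}\|z_S\|^2$.
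\end{itemize}
Take $\sigma$ uniformly at random. For each $S$, we have $\E_\sigma\|z_S\|^2\le a^2m/n$ and $\E_\sigma\|z_S\|^4\le(a^2m/n)^2$. By \eqref{eq:nu} and \eqref{eq:lin},
\[
\big(\E_\sigma\E_\nu\,\one_{\mathcal G}\|R\|^2\big)^{1/2}
\le a\sqrt{\frac mn}\,\Big(Ca^2+(2/n)^{1/4}+\frac{16am^2}{\sqrt n}\Big)\le Ca^2\sqrt{\frac mn}.
\]
The last two terms in parentheses occur only for $\Avg$, where $n\ge m^4\ge a^{-8}$. Proposition~\ref{prop:transfer} and Cauchy--Schwarz now give
$\E_\sigma\one_{\mathcal G}\sum_j\|\phi(R_j)\|_1\le Ca^2m$.
For small $\varepsilon_0$, Markov's inequality and \eqref{eq:decode} show that at least half of all $\sigma$ satisfy
\begin{equation}\label{eq:typical}
\sum_{i\in B}\sum_{j\in T}\big|\phi_i(X_j)-a\sigma_{ij}/n\big|\le am/100 .
\end{equation}

\textbf{Counting.}
Suppose that each such $\sigma$ has a feature map $\Phi^\sigma$ of rank $q$ with error at most $\varepsilon$. We may assume $q\le n$. For each $j$, draw $n^4$ independent pairs $(b,\pi)$, with $b$ uniform on the interval that defines $X_j$ and $\pi$ a uniform permutation. The marginal contributions along these pairs give an unbiased estimate $\widehat X_{ij}(\Phi)$ of $\phi_i(X_j^\Phi)$. It is an average of $n^4$ independent terms of absolute value at most $2$. For any fixed $\Phi$,
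\[
\E\sum_{i\in B}\sum_{j\in T}\big|\widehat X_{ij}(\Phi)-\phi_i(X_j^\Phi)\big|\le m/n\le am/200 .
\]
By Markov's inequality and averaging, some fixed choice of the pairs makes this sum at most $am/100$ for $\Phi=\Phi^\sigma$, for at least half of the matrices in \eqref{eq:typical}. By \eqref{eq:read}, at least $2^{nm/2}/4$ matrices then satisfy
\[
\sum_{i\in B}\sum_{j\in T}\big|\widehat X_{ij}(\Phi^\sigma)-a\sigma_{ij}/n\big|\le3am/100 .
\]
For these matrices, the sign of $\widehat X(\Phi^\sigma)$ differs from $\sigma$ in at most $6\%$ of the $nm/2$ entries. A Hamming ball of this radius has at most $2^{nm/6}$ points, since the binary entropy of $0.06$ is below $1/3$. Thus $\widehat X(\Phi)$ takes at least $2^{nm/3}/4$ values as $\Phi$ varies.

On the other hand, $\widehat X(\Phi)$ is determined by the signs of
\[
\det(\Phi_S\Phi_S^\top+I)\,\big(f_S^\Phi(t)-b\big),
\]
where $(b,\pi)$ is a sampled pair, $S$ is a nonempty prefix of $\pi$, and $t\in T$. Here $\Phi_S$ has rows $\Phi_i^\top$ for $i\in S$. By Cramer's rule, these are at most $n^7$ polynomials of degree at most $2n$ in the $(n+m)q\le2nq$ entries of $\Phi$. They do not depend on $\sigma$. By (F5),
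\[
2^{nm/3}/4\le(16e\,n^8)^{2nq}.
\]
Therefore $q\ge cm/\log n\ge c\,d^2/(\varepsilon^2\log n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free} and Corollary~\ref{cor:kps}}

Each test point receives a small cluster of training samples with a common random label. This label shifts the score by slightly more than the sampling noise of a large group $B$. It thereby decides at which thresholds the members of $B$ are pivotal.

\begin{proof}[Proof of Proposition~\ref{prop:free}]
\textbf{The instance.}
Let $\Lambda\ge16$ be an absolute constant, fixed below, and assume $\varepsilon\le1/(32\Lambda^2)$. Take $\delta=d/4$ for $\Err$ and $\delta=1/2$ for $\Avg$. Set $\gamma=1$ and
\[
a=\Lambda\varepsilon,\qquad\omega=\frac a{\sqrt n},\qquad
s=\Big\lceil\frac{\Lambda a\sqrt n}\delta\Big\rceil,\qquad
m=\Big\lfloor\frac n{4s}\Big\rfloor,\qquad\bar\rho=\frac{\delta s}n .
\]
Since $a\sqrt n\ge\Lambda d$ and $\Lambda a\le1/32$, we have
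\begin{equation}\label{eq:params}
\Lambda\le s\le\frac n8,\qquad
\Lambda\omega\le\bar\rho\le2\Lambda\omega\le\frac1{16},\qquad
\frac1n\le\frac\omega\Lambda,\qquad
m\ge\frac{\delta\sqrt n}{16\Lambda^2\varepsilon}.
\end{equation}
Partition $N=A\sqcup B\sqcup N_1\sqcup\dots\sqcup N_m$ with $|B|=n/2$ and $|N_t|=s$. Then $|A|\ge n/4$. Let $T=\{1,\dots,m\}$ and $\mu_t=1/4+t/(2m)$. For orthonormal vectors $e_A,e_B,e_1,\dots,e_m$, let $K$ be the Gram matrix of
\begin{gather*}
\sqrt n\,e_A\quad(i\in A),\qquad\sqrt{a/n}\,e_B\quad(i\in B),\qquad\sqrt{\delta/n}\,e_t\quad(i\in N_t),\\
\sqrt n\,\mu_te_A+\sqrt{a/n}\,e_B+\sqrt{\delta/n}\,e_t\quad(t\in T).
\end{gather*}
Then $\kappa^2\le n$, and the left side of the first condition in \eqref{eq:dof} is at most $\max(4,3+\delta)\le d$.

The labels on $A$ are $+1$, and those on $B$ are fixed with sum zero. All of $N_t$ has label $\eta_t$. The $\eta_t$ and the test labels are independent uniform signs. A label-free $\Phi$ is independent of these signs, so we condition on it.

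Put $z=(a/n)\sum_{i\in S\cap B}y_i$ and $j_t=|S\cap N_t|$. By orthogonality,
$f_S(t)=\mu_t+v_t+\eta_t\rho_t$, where
\[
v_t=-\frac{\mu_t}{1+n|S\cap A|}+\frac z{1+a|S\cap B|/n},\qquad
\rho_t=\frac{\delta j_t}{n+\delta j_t}\in\Big[\frac{\bar\rho\,j_t}{2s},\ \bar\rho\Big].
\]
Neither $v_t$ nor $\rho_t$ depends on $\eta$. Define
\begin{equation}\label{eq:tent}
\Gamma(x)=\min(|x|,2\bar\rho)=2\bar\rho+\int_{-2\bar\rho}^{2\bar\rho}\operatorname{sgn}(b)\,\one[x>b]\,db .
\end{equation}
We compare the games
\[
F_t(S)=\E_\eta\big[\eta_t\,\Gamma(f_S(t)-\mu_t)\big],\qquad
F_t^\Phi(S)=\E_\eta\big[\eta_t\,\Gamma(f^\Phi_S(t)-\mu_t)\big].
\]

\textbf{The exact game has large Shapley values.}
Since $\Gamma$ is even, $F_t=\frac12[\Gamma(\rho_t+v_t)-\Gamma(\rho_t-v_t)]$. Hence $|F_t|\le|v_t|$ always, and $F_t=v_t$ when $|v_t|\le\rho_t$. If $S\cap A=\emptyset$, then $|f_S(t)|\le1/8\le\mu_t-2\bar\rho$, so $F_t=0$. Otherwise $|v_t-z|\le1/n+a|z|$. With $\mathcal B=\{S\cap A=\emptyset\}\cup\{|v_t|>\rho_t\}$, we conclude that
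\begin{equation}\label{eq:Fz}
|F_t-z|\le1/n+a|z|+2|z|\,\one_{\mathcal B}.
\end{equation}

Given $p$, the variable $z$ is centered, because the labels on $B$ sum to zero. Thus $\E_\nu z^2\le\omega^2$, and (F1) gives $\E_\nu z^4\le C\omega^4$. We bound $\nu(\mathcal B)$ in three steps.
\begin{itemize}
\item By \eqref{eq:nu}, $\nu(S\cap A=\emptyset)\le2/\sqrt n\le2/\Lambda$.
\item Since $s\ge\Lambda$, we have $\nu(j_t\le s/\sqrt\Lambda)=\sum_{j\le s/\sqrt\Lambda}c_jc_{s-j}\le4\Lambda^{-1/4}$.
\item Outside these two events, $\rho_t\ge\sqrt\Lambda\,\omega/2$ and $|v_t|\le\omega+2|z|$. By Markov's inequality, the rest of $\mathcal B$ has probability at most $6/\sqrt\Lambda$.
\end{itemize}
So $\nu(\mathcal B)\le C\Lambda^{-1/4}$. By \eqref{eq:params}, \eqref{eq:Fz} and Cauchy--Schwarz,
$(\E_\nu|F_t-z|^2)^{1/2}\le C\Lambda^{-1/16}\omega$, with $C$ independent of $\Lambda$.
Fix $\Lambda$ so that this is at most $\omega/64$. The additive game $z$ has $\|\phi(z)\|_1=a/2$. Proposition~\ref{prop:transfer} therefore gives
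\begin{equation}\label{eq:large}
\|\phi(F_t)\|_1\ge a/2-8\sqrt n\,\omega/64=3a/8\qquad\text{for every }t.
\end{equation}

\textbf{The low-rank game has small Shapley values.}
Let $1\le q\le m$, and fix $S$ and $b$. We have $f^\Phi_S(t)=\Phi_t^\top w$ for a vector $w\in\R^q$ that depends on $\eta$ but not on $t$. By (F6), the random vector $\chi=(\one[f_S^\Phi(t)>\mu_t+b])_{t\in T}$ takes at most $(em/q)^q$ values. Write $\mathrm I$ for mutual information in nats. Pinsker's inequality gives
\[
(\E[\eta_t\chi_t])^2\le\E\big[(\E[\eta_t\mid\chi])^2\big]\le2\,\mathrm I(\eta_t;\chi).
\]
The $\eta_t$ are independent, so $\sum_t\mathrm I(\eta_t;\chi)\le\mathrm I(\eta;\chi)\le q\log(em/q)$. By \eqref{eq:tent} and Minkowski's inequality, every $S$ satisfies
\[
\Big(\sum_tF_t^\Phi(S)^2\Big)^{1/2}\le4\bar\rho\sqrt{2q\log(em/q)} .
\]
Proposition~\ref{prop:transfer}, Cauchy--Schwarz and \eqref{eq:params} now give
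\begin{equation}\label{eq:small}
\frac1m\sum_t\|\phi(F_t^\Phi)\|_1\le64\Lambda a\sqrt{\frac{2q}m\log\frac{em}q}\le\frac a8
\end{equation}
whenever $q\le c_*m$, for a sufficiently small absolute constant $c_*$.

\textbf{Returning to accuracy.}
Assume $q\le c_*m$, and let $I_t=[\mu_t-2\bar\rho,\mu_t+2\bar\rho]\subset[-1,1]$. Combining \eqref{eq:tent}, \eqref{eq:large} and \eqref{eq:small} yields
\begin{equation}\label{eq:final}
\varepsilon<\frac a4\le\frac1m\sum_t\|\phi(F_t)-\phi(F^\Phi_t)\|_1
\le\E_\eta\,\frac1m\sum_t\int_{I_t}\|D_{t,b}\|_1\,db .
\end{equation}
The right side is at most $\E_\eta\Err(\Phi)$.

For $\Avg$, we have $\delta=1/2$ and hence $m\bar\rho\le1/8$. The intervals $I_t$ then have disjoint interiors. The vectors $y_tD_{t,b}$ do not depend on the test labels. Averaging over those labels, Jensen's inequality gives, for every $t$,
\[
\E\Big\|\sum_{t'}D_{t',b}\Big\|_1\ge\Big\|\E\Big[y_t\sum_{t'}D_{t',b}\Big]\Big\|_1=\|D_{t,b}\|_1 .
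\]
Using this for $b\in I_t$ shows that the right side of \eqref{eq:final} is also at most $\E\,\Avg(\Phi)$.

In both cases, every fixed $\Phi$ of rank at most $c_*m$ has mean error at least $a/4$ over the random labels. So for any label-free construction of this rank, some labeling has expected error greater than $\varepsilon$. The last inequality in \eqref{eq:params} gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kps}]
Take the preceding instance with $d=4$, $\delta=1/2$ and $\varepsilon=\varepsilon_0$. The nonzero eigenvalues of $K_{NN}$ are $n|A|$, $a/2$ and $\bar\rho$, the last with multiplicity $m$. For large $n$, the rank-two eigen features retain exactly the coordinates $e_A$ and $e_B$. Their kernel error is $\bar\rho\le C/\sqrt n$, and their score error is $\rho_t\le\bar\rho$. They are label-free, and $2\le c_*m$ for large $n$. Hence some labeling has $\Avg(\Phi)>\varepsilon_0$.
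\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The lower bounds are Propositions~\ref{prop:aware} and~\ref{prop:free}. For the first, note that a random map with expected error at most $\varepsilon$ has a realization with error at most $\varepsilon$.

For the upper bounds, let $C_1$ be a large absolute constant. Take
\[
r=\big\lceil C_1d^2\varepsilon^{-2}\log^5n\big\rceil\quad\text{(anchored)},\qquad
r=\big\lceil C_1d\sqrt n\,\varepsilon^{-1}\log^{5/2}n\big\rceil\quad\text{(label-free)}.
\]
If $r>n$, use the exact features $\psi_j$. Otherwise $r\ge C_0d^2\log^3n$. This is immediate in the anchored case. In the label-free case, it holds because $r\le n$ forces $\sqrt n\ge C_1d\log^{5/2}n$. Proposition~\ref{prop:upper} then gives rank at most $3r$ and expected error at most $\varepsilon$.
\end{proof}

\end{document}
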